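# Distributed Representation Learning Without Conditional Independence

Claude

*Autonomous unpublished manuscript*

**Abstract.** In distributed representation learning, $K$ encoders separately compress views $X_1,\dots,X_K$ so as to retain information about a target $Y$. The optimal tradeoff between relevance and complexity is known when the views are independent given $Y$, a condition that almost every perturbation of the source destroys. We obtain exact single-letter characterizations without it, for finite alphabets and any $K$. Our main result shows that the entire relevance-complexity region equals the Berger–Tung region throughout a neighborhood of every positive, conditionally independent source whose channels $P_{Y|X_k}$ have full row rank. It also covers arbitrary noisy observations of these sources, and weak observations of strongly dependent ones. We then give an explicit less-noisy criterion for equality, which contains the conditionally independent case. Finally, for almost every source on any given alphabets, we determine the region at all relevance levels in a neighborhood of the maximum.

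## I. Introduction

A representation of data is useful when it is short and still predicts a quantity of interest. The Information Bottleneck method of Tishby, Pereira and Bialek [1] measures these two qualities, called *complexity* and *relevance*, by mutual information. Estella Aguerri and Zaidi [2] extended it to $K$ encoders, each of which sees one view of the data. Their main theorem [2, Theorem 1] gives all achievable relevance-complexity tuples when

$$P(x_1,\dots,x_K,y)=P(y)\prod_{k=1}^K P(x_k|y).\tag{1}$$

It rests on the solution of the CEO problem under logarithmic loss by Courtade and Weissman [3], and it says that the quantize-and-bin scheme of Berger and Tung [4] is optimal.

Later characterizations, with decoder side information [5] and for oblivious relays [6], retain a hypothesis of type (1); see the survey [7]. For general sources, inner and outer bounds are available [8]. Some hypothesis is needed, since the linear codes of Körner and Marton [9] can beat quantization and binning. To our knowledge, it was not known whether the conclusion of [2, Theorem 1] survives small violations of (1).

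More is known when the decoder reproduces the views themselves. The Berger–Tung scheme is then optimal for views that are independent given the decoder's side information [10], and for two encoders with separate logarithmic losses [3]. Recently, Chen, Sun and Xu [11] proved it optimal at low distortion for two encoders, full-support sources, and separate finite distortion measures that vanish exactly on the diagonal. They also found the sum rate of the doubly symmetric binary source over a large parameter range [12]. These results do not treat a remote target.

Our converses start from two known ideas: an auxiliary variable that makes the views independent, due to Wagner and Anantharam [13], and the single-letterization of [3]. Theorem 2 adds the less-noisy order and the sum identity [14], in the manner of the auxiliary receivers of Gohari and Nair [15]. Theorem 3 follows the principle of [11] that such a converse becomes exact near lossless coding. The main new step is Lemma 2. It shows that, for a code of any length, the error introduced by the auxiliary variable is controlled by relevance that the code has already wasted.

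### A. Example: Views with Correlated Noise

Let $Y$ be uniform on $\{\pm1\}$ and let $X_k=YN_k$ for $k=1,2$. The signs $(N_1,N_2)$ are independent of $Y$, with $\mathbb E N_k=\theta$ and $\mathbb E N_1N_2=r$. Condition (1) holds only when $r=\theta^2$. If each view is wrong with probability $1/4$, then [2] covers the single value $r=1/4$. Corollary 2 below gives the entire region for every $r\in[0,0.39]$.

### B. Main Contributions

- In Section III-A, we characterize the entire region on an open set of sources containing every positive, full-rank source that satisfies (1). We do the same for weak views of strongly dependent hidden states.
- In Section III-B, we give an explicit criterion that needs no positivity or rank assumption and strictly extends [2, Theorem 1].
- In Section III-C, we characterize the region at high relevance for almost every source.
- In Section III-D, we show that neither the rank assumption nor the restriction to high relevance can be omitted.

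### C. Notation

Alphabets are finite, and logarithms are natural. Each of $X_1,\dots,X_K,Y$ has at least two letters, all of positive probability. A pmf is *positive* if all its entries are positive. Pmfs are row vectors and channels are stochastic matrices. We write $X=(X_1,\dots,X_K)$, $X_{-k}=(X_l)_{l\ne k}$ and $X_{>k}=(X_l)_{l>k}$, and similarly for other tuples. The norm is Euclidean, and $\mathrm{mmse}(A|V)=\mathbb E\|A-\mathbb E[A|V]\|^2$. We use Pinsker's inequality in the form $\mathbb E\|P_{Y|V,V'}-P_{Y|V}\|^2\le 2I(Y;V'|V)$. The positive constants $c,C$ may change from line to line and never depend on the code or its length.

## II. Problem Formulation

Let $(X^n,Y^n)$ consist of $n$ independent samples from an arbitrary pmf $P$. Encoder $k$ maps $X_k^n$, possibly using private randomness, to a description $J_k\in\mathcal M_k$.

**Definition 1.** A nonnegative tuple $(\Delta,R)=(\Delta,R_1,\dots,R_K)$ is achievable if some $n$ and some encoders satisfy $n\Delta\le I(Y^n;J)$ and $nR_k\ge\log|\mathcal M_k|$ for all $k$. The relevance-complexity region $\mathcal{RI}$ is the closure of the set of achievable tuples.

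By *test channels* we mean finite-valued variables $(U_1,\dots,U_K,T)$ with joint pmf

$$p(t)P(x,y)\prod_k p(u_k|x_k,t).\tag{2}$$

The Berger–Tung region $\mathcal{RI}_{\rm BT}$ is the closure of the set of nonnegative tuples that satisfy, for some test channels,

$$\Delta\le I(Y;U|T),\qquad \sum_{k\in\mathcal A}R_k\ge I(X_{\mathcal A};U_{\mathcal A}|U_{\mathcal A^c},T)\quad\text{for all }\mathcal A\subseteq\{1,\dots,K\}.\tag{3}$$

The Berger–Tung theorem [4], [13] states that the rates in (3) asymptotically achieve the expected distortion of any estimate of $Y$ from $(U,T)$, for any bounded distortion measure. Take logarithmic loss and the estimate $P_{Y|U,T}$ mixed with a small multiple of the uniform pmf. Since $H(Y^n|J)$ is at most the total expected loss, we get $\mathcal{RI}_{\rm BT}\subseteq\mathcal{RI}$ for every source. Under (1) the regions are equal [2], [3].

Given weights $\mu\in\mathbb R_+^K$, we always relabel the encoders so that $\mu_1\ge\dots\ge\mu_K$. Put

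$$\mathcal L_\mu(U|T)=I(Y;U|T)-\sum_k\mu_kI(X_k;U_k|U_{>k},T),$$

and let $\mathcal L^*_\mu$ be its supremum over test channels. Let $\eta\in[0,1]$ be the least constant such that

$$I(Y;U_k|U_{-k})\le\eta\, I(X_k;U_k|U_{-k})\tag{4}$$

for all $k$ and all test channels with constant $T$.

**Proposition 1.** (a) The supremum $\mathcal L^*_\mu$ is attained with constant $T$ and $|\mathcal U_k|\le|\mathcal X_k|$. It is convex in $\mu$ and continuous in $(\mu,P)$.

(b) A nonnegative tuple lies in $\mathcal{RI}_{\rm BT}$ if and only if

$$\Delta-\mu\cdot R\le\mathcal L^*_\mu\tag{5}$$

for all $\mu\in\mathbb R_+^K$. It suffices to check $\mu\in[0,\eta]^K$.

*Proof.* See Section IV-A.

Thus $\mathcal{RI}=\mathcal{RI}_{\rm BT}$ is a single-letter characterization with bounded alphabets.

## III. Relevance-Complexity Tradeoffs

### A. Relevance-Complexity Region

We let each view be a noisy observation of a hidden state $B_k$:

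$$P(x,y)=\sum_b Q(b,y)\prod_kP(x_k|b_k).\tag{6}$$

The choice $B=X$ is allowed. Call $Q$ *regular* if it is positive and each matrix $W_k=[Q(y|b_k)]$ has full row rank.

**Theorem 1.** Consider the model (6) with any number of encoders.

(i) Let $Q^0$ be regular, with $B_1,\dots,B_K$ independent given $Y$. There is $\epsilon>0$ such that $\mathcal{RI}=\mathcal{RI}_{\rm BT}$ for every pmf $Q$ with $\|Q-Q^0\|\le\epsilon$ and all channels $P_{X_k|B_k}$.

(ii) Let $Q$ be any regular pmf. There is $\epsilon>0$ such that $\mathcal{RI}=\mathcal{RI}_{\rm BT}$ whenever $|P(x_k|b_k)/P(x_k)-1|\le\epsilon$ for all $k,x_k,b_k$.

In both parts, $\epsilon$ does not depend on the alphabets of the views.

*Proof.* See Section IV-C.

Taking $X=B$ in part (i) gives the following.

**Corollary 1.** Let $P^0$ be positive and satisfy (1), and let each $P^0_{Y|X_k}$ have full row rank. Then $\mathcal{RI}=\mathcal{RI}_{\rm BT}$ for every source in a neighborhood of $P^0$.

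**Remark 1.** When $|\mathcal Y|\ge\max_k|\mathcal X_k|$, almost every source of the form (1) meets these conditions. For binary variables, (1) is a family with $2K+1$ parameters, whereas Corollary 1 covers a set of full dimension $2^{K+1}-1$.

**Remark 2.** Every positive source satisfying (1), on any alphabets, arises in part (i) with $Q=Q^0$. Indeed, let the $B_k$ be independent outputs of a positive channel $\mathsf E$, close to the identity, with input $Y$. Then $P_{X_k|B_k}=\mathsf E^{-1}P_{X_k|Y}$ is a channel.

**Remark 3.** For equal weights $\mu_k=s/(1+s)$ and constant $T$,

$$(1+s)\mathcal L_\mu=I(Y;U)-s\sum_kI(X_k;U_k|Y)+s\Big[\sum_kH(U_k|Y)-H(U|Y)\Big].$$

Up to a constant, the first two terms form the training objective of [2, Proposition 2]. The last term vanishes under (1). For the sources of Theorems 1 and 2, it is the exact correction for dependent views.

### B. A Less-Noisy Criterion

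Call a finite-valued $Z$, jointly distributed with $(X,Y)$, a *separator* if $X_1,\dots,X_K$ are independent given $Z$.

**Theorem 2.** Suppose that some separator $Z$ satisfies

$$I(V;Y)\ge\eta\, I(V;Z)\tag{7}$$

under every pmf $p(v,x)P(y,z|x)$ with $x$ restricted to the support of $P_X$. Then $\mathcal{RI}=\mathcal{RI}_{\rm BT}$.

*Proof.* See Section IV-D.

Condition (7) says that $H(Y)-\eta H(Z)$ is concave in the law of $X$. Since $\eta\le1$, the choice $Z=Y$ recovers [2, Theorem 1]. Any separator that is a degraded version of $Y$ also qualifies. When $\eta<1$, the separator may even be strictly more informative than $Y$, as happens for $r>\theta^2$ in the next result.

**Corollary 2.** For the model of Section I-A, $\mathcal{RI}=\mathcal{RI}_{\rm BT}$ whenever $0\le r<1$ and

$$4r(r-\theta^2)\le(1-r)^3.\tag{8}$$

In particular, equality holds for every admissible $\theta$ when $0\le r\le0.29$.

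*Proof.* See Section IV-D.

### C. Relevance-Complexity at High Relevance

The largest possible relevance is $I(X;Y)$. Near this value, no dependence structure is needed.

**Theorem 3.** Let $P$ be positive, and let the pmfs $P_{Y|X=x}$ be pairwise distinct. There is $\delta>0$ such that $\mathcal{RI}$ and $\mathcal{RI}_{\rm BT}$ contain the same tuples with $\Delta\ge I(X;Y)-\delta$.

*Proof.* See Section IV-E.

For any $K$ and any alphabets, these hypotheses hold on an open set of sources of full Lebesgue measure.

### D. Role of the Hypotheses

The following is a robust form of the example in [9].

**Proposition 2.** Let $X_1,X_2$ be uniform bits with $0<\Pr\{X_1\ne X_2\}<1/2$. Let $Y$ be obtained from $X_1\oplus X_2$ through a positive binary channel with distinct rows. Then $\mathcal{RI}\setminus\mathcal{RI}_{\rm BT}$ contains a tuple with $\Delta=I(X;Y)$. Moreover, $\mathcal{RI}\ne\mathcal{RI}_{\rm BT}$ for all nearby sources.

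*Proof.* See Section IV-F.

These sources accumulate at the uniform pmf, which satisfies (1). They also keep their form when the views pass through very noisy binary symmetric channels. Hence the rank assumption cannot be omitted from either part of Theorem 1. Likewise, Theorem 3 fails without distinctness, and it does not extend to all relevance levels for almost every source. We do not know whether full row rank in Theorem 1 can be weakened to distinctness of the rows.

## IV. Proofs

### A. Proof of Proposition 1

By (2), the right side of the rate constraint in (3) equals $\sum_{k\in\mathcal A}I(X_k;U_k|U_{\mathcal A^c},U_{>k},T)$. Each term is at most $I(X_k;U_k|U_{>k},T)$. So the rates $R_k=I(X_k;U_k|U_{>k},T)$ satisfy (3), with equality for each $\mathcal A=\{1,\dots,k\}$. They minimize

$$\mu\cdot R=\sum_k(\mu_k-\mu_{k+1})(R_1+\dots+R_k),\qquad\mu_{K+1}=0.$$

Hence $\mathcal L^*_\mu$ is the supremum of $\Delta-\mu\cdot R$ over $\mathcal{RI}_{\rm BT}$, and it is convex in $\mu$. The region is closed and convex, contains the origin, and is preserved by lowering $\Delta$ toward zero or raising $R$. The separation theorem gives the first claim of (b).

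Next, put $\mu_k'=\min(\mu_k,\eta)$, and suppose that exactly $j$ weights exceed $\eta$. By (4), applied with $U_1,\dots,U_{k-1}$ constant,

$$I(Y;U)\le I(Y;U_{>j})+\eta\sum_{k\le j}I(X_k;U_k|U_{>k}).$$

So $\mathcal L_{\mu'}(U)$ is at most the value of $\mathcal L_\mu$ obtained by making $U_1,\dots,U_j$ constant. Thus $\mathcal L^*_{\mu'}\le\mathcal L^*_\mu$, and (5) for $\mu'$ implies (5) for $\mu$.

For (a), take $T$ constant, since $\mathcal L_\mu(U|T)$ is an average over $T$. Let $\nu_k$ be the law of the posterior $\pi_k=P_{X_k|U_k}$ in the simplex $\Pi_k$ of pmfs on $\mathcal X_k$. It ranges over all finitely supported laws with mean $P_{X_k}$. Bayes' rule gives

$$p(x,y,u)=P(x,y)\prod_k\frac{\pi_k(x_k)}{P(x_k)}\,p(u_k).$$

So $P_{Y|U}$ is a function $F(\pi)$ of $\pi\in\Pi=\prod_k\Pi_k$. Define

$$m_k(\pi)=\sum_xP(x)\prod_{l\ge k}\frac{\pi_l(x_l)}{P(x_l)},\qquad g_0=m_1D(F\|P_Y),\qquad g_k=m_k\log\frac{m_k}{m_{k+1}},$$

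with $m_{K+1}=1$ and terms of zero mass set to zero. Under $\nu=\bigotimes_k\nu_k$, the functions $g_0$ and $g_k$ integrate to $I(Y;U)$ and $I(U_k;U_{>k})$. With $g=g_0+\sum_k\mu_kg_k$, we obtain

$$\mathcal L_\mu(\nu)=\int g\,d\nu+\sum_k\mu_k\Big(\int H\,d\nu_k-H(X_k)\Big).\tag{9}$$

This is affine in each $\nu_k$, and the mean constraint consists of $|\mathcal X_k|$ linear equations. Each $\nu_k$ in turn can therefore be reduced to at most $|\mathcal X_k|$ atoms without lowering (9). Attainment and continuity follow by compactness. ∎

### B. A Converse for Arbitrary Sources

Fix a code and a separator, and extend the source to an i.i.d. sequence $(X^n,Y^n,Z^n)$. Independently, draw a uniform ordering of $\{1,\dots,n\}$ and a uniform index $i$. Let $S$ and $\bar S$ be the sets of predecessors and successors of $i$.

We write $X,Y,Z$ for the letters at time $i$. Superscripts denote sets of times, and $\setminus i$ stands for $S\cup\bar S$. All information quantities, posteriors and conditional expectations are conditioned on $(i,S)$ without mention. For example, the chain rule averaged over orderings reads $\frac1nI(Y^n;J)=I(Y;J,Y^S)$. Put

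$$U_k=J_k,\qquad T=(i,S,X^S,Z^{\setminus i}).$$

Then $T$ is independent of $(X,Y,Z)$. Because $Z$ is a separator, $p(u|x,y,z,t)=\prod_kp(u_k|x_k,t)$, and the $k$th factor depends on $T$ only through $(i,S,X_k^S,Z^{\bar S})$. In particular, $(U,T)$ are test channels. Define

$$\Gamma_Y=I(Y;J,T)-\tfrac1nI(Y^n;J),\qquad\Gamma_Z=I(Z;J,T)-\tfrac1nI(Z^n;J).$$

**Lemma 1.** If the code achieves $(\Delta,R)$, then $\Delta-\mu\cdot R\le\mathcal L_\mu(U|T)-\Gamma_Y+\mu_1\Gamma_Z$.

*Proof.* Conditional independence gives

$$\begin{aligned}nR_k&\ge I(X_k^n,Z^n;J_k|J_{>k})=I(Z^n;J_k|J_{>k})+I(X_k^n;J_k|Z^n),\\ I(X_k;U_k|U_{>k},T)&=I(Z;U_k|U_{>k},T)+I(X_k;U_k|Z,T).\end{aligned}$$

The last terms match, because $\frac1nI(X_k^n;J_k|Z^n)=I(X_k;J_k|X_k^S,Z^n)=I(X_k;U_k|Z,T)$. Let

$$\zeta_k=I(Z;U_{\ge k}|T)-\tfrac1nI(Z^n;J_{\ge k})=I(Z;T|J_{\ge k},Z^S)\ge0,$$

so that $\zeta_1=\Gamma_Z$ and $\zeta_{K+1}=0$. Then $I(X_k;U_k|U_{>k},T)-R_k\le\zeta_k-\zeta_{k+1}$. Since the weights are nonincreasing, $\sum_k\mu_k(\zeta_k-\zeta_{k+1})\le\mu_1\zeta_1$. Combine this with $\Delta\le I(Y;U|T)-\Gamma_Y$. ∎

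By Proposition 1, it follows that $\mathcal{RI}=\mathcal{RI}_{\rm BT}$ whenever some separator satisfies

$$\eta\,\Gamma_Z\le\Gamma_Y\quad\text{for every code.}\tag{10}$$

### C. Proof of Theorem 1

Let $\mathsf N$ be the channel on $\mathcal Y$ that keeps its input with probability $1/2$ and otherwise outputs a uniform letter. It is positive and invertible. We use separators

$$Z=(Y,\tilde Y,B'),$$

where $B_1,\dots,B_K$ are independent given $(Y,B')$. The variable $\tilde Y$ is generated from $Y$ through $\mathsf N$, and the views are generated from $B$ as in (6), all with independent noise.

In this subsection, $\pi_k$ denotes a pmf on $\mathcal B_k$. Multiply the law of $(B,Z)$ by $\prod_k\pi_k(b_k)/Q(b_k)$ and normalize. Under the resulting law, let $\tilde F(\pi)$ be the pmf of $\tilde Y$, and let $G(\pi,y)$ be the pmf of $Z$ given $Y=y$. Note that $\tilde F$ does not depend on the choice of $B'$. Let $\mathcal D_k$ be the convex hull of the pmfs $P_{B_k|X_k=x_k}$, and let $\mathcal D=\prod_k\mathcal D_k$.

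**Lemma 2.** Suppose that the following hold for all $\pi,\pi'\in\mathcal D$.

- (H1) $\|\tilde F(\pi)-\tilde F(\pi')\|\le\Lambda\|\pi-\pi'\|$. If $\pi$ and $\pi'$ differ in only one of their $K$ components, then also $\|\pi-\pi'\|\le\Lambda\|\tilde F(\pi)-\tilde F(\pi')\|$.
- (H2) $D(G(\pi,y)\|G(\pi',y))\le\beta\|\pi-\pi'\|^2$ for all $y$.
- (H3) For each $k$, some channel $M_k$ satisfies $P_{X_{-k},\tilde Y|B_k}=W_kM_k$.

Then every code satisfies $\Gamma_Y\ge0$ and $\Gamma_Z\le(1+C\beta)\Gamma_Y$, where $C$ depends only on $K$ and $\Lambda$.

*Proof.* Put $\gamma=I(\tilde Y;T|J,\tilde Y^{\setminus i})$. By the chain rule,

$$\tfrac1nI(Y^n;J)=\tfrac1nI(\tilde Y^n;J)+\tfrac1nI(Y^n;J|\tilde Y^n)\le I(\tilde Y;J,\tilde Y^{\setminus i})+I(Y;J,T|\tilde Y).$$

The right side equals $I(Y;J,T)-\gamma$, so $\Gamma_Y\ge\gamma\ge0$. Similarly, $\frac1nI(Z^n;J|Y^n)\ge I(Z;J,Y^{\setminus i}|Y)$, whence

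$$\Gamma_Z-\Gamma_Y=I(Z;J,T|Y)-\tfrac1nI(Z^n;J|Y^n)\le I(Z;T|J,Y^n).\tag{11}$$

Define the random posteriors

$$\pi_k=P_{B_k|J_k,T},\qquad\pi_k^0=P_{B_k|J_k,Z^{\setminus i}},\qquad q=P_{\tilde Y|J,\tilde Y^{\setminus i}}.$$

Both $\pi_k$ and $\pi_k^0$ lie in $\mathcal D_k$. We show in four steps that $\pi_k$ can be estimated from $(J_k,Y^n)$ with mean square error at most $C\gamma$.

*Step 1: $\pi_k$ is close to $\pi_k^0$.* Consider the increasing sequence of observations

$$(J,\tilde Y^{\setminus i}),\qquad(J,Z^{\setminus i}),\qquad(J,Z^{\setminus i},X_k^S),\qquad(J,T).$$

For the last three, the likelihood of $J$ given $B$ and the other observed variables factorizes over the encoders. The four posteriors of $\tilde Y$ are therefore $q$, $\tilde F(\pi^0)$, $\tilde F(\pi_k,\pi^0_{-k})$ and $\tilde F(\pi)$. The three increments of information about $\tilde Y$ sum to $\gamma$. Pinsker's inequality and (H1) give

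$$\mathbb E\|\tilde F(\pi^0)-q\|^2\le2\gamma,\qquad\mathbb E\|\pi_k-\pi_k^0\|^2\le2\Lambda^2\gamma.\tag{12}$$

*Step 2: $\pi_k^0$ is nearly known to encoder $k$.* Let $a_k=\mathbb E[\pi_k^0|J_k,X_k^n]\in\mathcal D_k$. Condition on $(i,J_k,X_k^n)$. The letters of $Z^{\setminus i}$ are then independent of each other and of $S$, and $\pi_k^0$ is a function of these letters alone.

Write the orthogonal Efron–Stein decomposition [16] as $\pi^0_k-a_k=\sum_{A\ne\emptyset}h_A$. Here $h_A$ depends only on $Z^A$ and has zero mean in each of these letters. The least mean square error in estimating $\pi_k^0$ from $Z^{\bar S}$ is $\sum_{A\cap S\ne\emptyset}\mathbb E\|h_A\|^2$. Every nonempty $A$ meets $S$ with probability at least $1/2$. Since $\pi_k$ is a function of $(i,S,J_k,X_k^S,Z^{\bar S})$, it is one such estimate. Therefore

$$\mathbb E\|\pi_k^0-a_k\|^2\le2\,\mathbb E\|\pi_k^0-\pi_k\|^2\le4\Lambda^2\gamma.\tag{13}$$

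*Step 3: $a_k$ can be estimated with the help of the other views.* By (12), (13) and (H1), $\mathbb E\|\tilde F(a)-q\|^2\le C\gamma$. Let $\tilde a_k$ minimize $\|\tilde F(\,\cdot\,,a_{-k})-q\|$ over $\mathcal D_k$. It is a function of $(i,J,X^n_{-k},\tilde Y^n)$, and (H1) gives

$$\|\tilde a_k-a_k\|\le\Lambda\|\tilde F(\tilde a_k,a_{-k})-\tilde F(a)\|\le2\Lambda\|\tilde F(a)-q\|.$$

Given $X_{-k}^n$, the descriptions $J_{-k}$ are independent of $(X_k^n,J_k,\tilde Y^n)$. Hence $\mathrm{mmse}(a_k|J_k,X_{-k}^n,\tilde Y^n)\le C\gamma$.

*Step 4: $Y^n$ can replace the other views.* Pass $Y^n$ letter by letter through $M_k$. By (H3) and (6), the output has the same joint law with $(X_k^n,J_k)$ as $(X^n_{-k},\tilde Y^n)$ has. As $a_k$ is a function of $(i,X_k^n,J_k)$, Step 3 implies $\mathrm{mmse}(a_k|J_k,Y^n)\le C\gamma$.

Now put $\hat\pi_k=\mathbb E[a_k|J_k,Y^n]\in\mathcal D_k$. Together with (12) and (13), Step 4 yields $\mathbb E\|\pi-\hat\pi\|^2\le C\gamma$. The law of $Z$ given $(J,T,Y^n)$ is $G(\pi,Y)$. Among pmfs determined by $(J,Y^n)$, the posterior $P_{Z|J,Y^n}$ minimizes the expected divergence from this law. So (H2) gives

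$$I(Z;T|J,Y^n)\le\mathbb E\,D\big(G(\pi,Y)\|G(\hat\pi,Y)\big)\le C\beta\gamma.$$

Substitute this in (11) and use $\gamma\le\Gamma_Y$. ∎

To apply the lemma, we use four elementary facts.

(F1) If $|\log(p/p')|\le\alpha$ pointwise, then $D(p\|p')\le2\alpha^2$. Indeed, $D(p\|p')\le\sum(p-p')\log(p/p')\le\alpha\sqrt{2D(p\|p')}$.

(F2) If the column minima of a channel sum to $\alpha$, the channel is a degraded version of an erasure channel with erasure probability $\alpha$. It therefore contracts mutual information by the factor $1-\alpha$, for every input law.

(F3) Suppose that $X_k$ and $X_{-k}$ are independent given a source variable $V$, and that $I(V;U_k)\le\sigma I(X_k;U_k)$ with $\sigma\le1$. Then $I(V;U_k|U_{-k})\le\sigma I(X_k;U_k|U_{-k})$, because the conditioning subtracts $I(U_k;U_{-k})$ from both quantities.

(F4) Let $W_k^+=W_k^\top(W_kW_k^\top)^{-1}$. For channels $V_k$ and $M^0$ of matching sizes, the matrix $M=M^0+W_k^+(V_k-W_kM^0)$ has unit row sums and satisfies $W_kM=V_k$.

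**Part (i).** At $Q=Q^0$, the vector $\tilde F(\pi)\mathsf N^{-1}$ is proportional to

$$y\mapsto Q^0(y)^{1-K}\prod_l(\pi_lW_l)(y).$$

All entries of $\pi_lW_l$ are bounded away from zero. For fixed $\pi_{-k}$, we recover $\pi_k$ from this vector by dividing out the other factors, normalizing, and multiplying by $W_k^+$. These operations are uniformly Lipschitz. Thus (H1) holds on the whole product of simplices.

The map $\tilde F$ is smooth in $(Q,\pi)$, so the Lipschitz constant of $\tilde F_Q-\tilde F_{Q^0}$ tends to zero as $Q\to Q^0$. One value of $\Lambda$ therefore serves in a neighborhood of $Q^0$. Since $P(y|x)\ge\min_bQ(y|b)$, (F2) gives a uniform bound $\eta\le\eta_0<1$ there.

For (H3), apply (F4) with $V_k=P_{B_{-k},\tilde Y|B_k}$ and $M^0(b_{-k},\tilde y|y)=Q^0(b_{-k}|y)\mathsf N(\tilde y|y)$. At $Q^0$ we have $M=M^0$, which is positive, so $M$ is a channel for nearby $Q$. Follow it by the channels $P_{X_l|B_l}$, $l\ne k$.

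It remains to construct $B'$. For $0<\lambda\le1/2$, let

$$\mathsf A_y(b|b')=\prod_k\big[(1-\lambda)Q^0(b_k|y)+\lambda\mathbf 1\{b_k=b_k'\}\big].$$

Each factor is a matrix with eigenvalues $1$ and $\lambda$, so $\mathsf A_y$ is invertible. It also fixes the product pmf $Q^0(\cdot|y)$. Hence $p(\cdot|y)=Q(\cdot|y)\mathsf A_y^{-1}$ is a positive pmf when $Q$ is close enough to $Q^0$, depending on $\lambda$.

Given $Y=y$, draw $B'$ from $p(\cdot|y)$ and then $B$ from $\mathsf A_y(\cdot|B')$. Then $(B,Y)\sim Q$, and the $B_k$ are independent given $(Y,B')$. As a function of $(\tilde y,b')$,

$$G(\pi,y)\propto\mathsf N(\tilde y|y)\,p(b'|y)\prod_k\left(1+\frac{\lambda}{1-\lambda}\cdot\frac{\pi_k(b_k')/Q_{B_k}(b_k')}{\sum_{b_k}Q^0(b_k|y)\pi_k(b_k)/Q_{B_k}(b_k)}\right).$$

The logarithm of the product is $C\lambda$-Lipschitz in $\pi$, with $C$ independent of $\lambda$ and uniform near $Q^0$. Normalization at most doubles this constant. By (F1), (H2) holds with $\beta\le C\lambda^2$.

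Lemma 2 now gives $\eta\Gamma_Z\le\eta_0(1+C\lambda^2)\Gamma_Y$. Choose $\lambda$ so that this factor is at most one. Then shrink the neighborhood so that $B'$ exists. This proves (10), and no choice depended on the channels $P_{X_k|B_k}$.

**Part (ii).** Take $B'=B$. Every $\pi_k\in\mathcal D_k$ satisfies $|\pi_k(b_k)/Q(b_k)-1|\le\epsilon$.

When $\pi_l=Q_{B_l}$ for all $l\ne k$, we have $\tilde F(\pi)=\pi_kW_k\mathsf N$, an injective linear function of $\pi_k$. By smoothness, $\tilde F(\pi)-\pi_kW_k\mathsf N$ is $O(\epsilon)$-Lipschitz in $\pi_k$ on $\mathcal D$. So (H1) holds with a fixed $\Lambda$ for all small $\epsilon$.

For $\epsilon\le1/2$, the functions $\log\pi_k(b_k)$ are uniformly Lipschitz on $\mathcal D$. By (F1), (H2) holds with a fixed $\beta$.

For (H3), apply (F4) with $V_k=P_{X_{-k},\tilde Y|B_k}$ and $M^0(x_{-k},\tilde y|y)=\mathsf N(\tilde y|y)\prod_{l\ne k}P(x_l)$. The column $(x_{-k},\tilde y)$ of $V_k-W_kM^0$ has entries of size $O(\epsilon)\prod_{l\ne k}P(x_l)$. So $M$ is nonnegative for small $\epsilon$.

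Finally, $P(b_k|x_k)\ge(1-\epsilon)Q(b_k)$. By data processing, (F2) and (F3),

$$I(Y;U_k|U_{-k})\le I(B_k;U_k|U_{-k})\le\epsilon\, I(X_k;U_k|U_{-k}).$$

Thus $\eta\le\epsilon$, and (10) holds once $\epsilon(1+C\beta)\le1$. ∎

### D. Proofs of Theorem 2 and Corollary 2

*Proof of Theorem 2.* Let $V=(i,S,J,Y^S,Z^{\bar S})$. For each ordering, the differences $I(Y^{S\cup\{i\}},Z^{\bar S};J)-I(Y^S,Z^{\bar S\cup\{i\}};J)$ telescope over $i$. This gives

$$\tfrac1n\big[I(Y^n;J)-I(Z^n;J)\big]=I(Y;V)-I(Z;V).$$

Also $\frac1nI(Y^n;J)\le I(Y;V)$. Adding these relations with weights $\eta$ and $1-\eta$ yields

$$\tfrac1n\big[I(Y^n;J)-\eta I(Z^n;J)\big]\le I(Y;V)-\eta I(Z;V).$$

Given $T$, the sequence $Y^S$ is independent of $(Y,Z,J)$. Hence $I(Y;J,T)=I(Y;V,T)$, and likewise for $Z$. It follows that

$$\Gamma_Y-\eta\Gamma_Z\ge I(Y;T|V)-\eta I(Z;T|V).$$

Since $(V,T)$ is independent of $(Y,Z)$ given $X$, condition (7) applies for each value of $V$. The right side is therefore nonnegative, which proves (10). ∎

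*Proof of Corollary 2.* Let $Z\in\{\pm1\}$ have joint pmf $\frac18(1+\sqrt r\,zx_1)(1+\sqrt r\,zx_2)$ with $X$. It is a separator, and

$$\mathbb E[Y|X]=\theta\,\frac{X_1+X_2}{1+r},\qquad\mathbb E[Z|X]=\sqrt r\,\frac{X_1+X_2}{1+r}.$$

If $r\le\theta^2$, then $P_{Z|X}$ is $P_{Y|X}$ followed by a binary symmetric channel, and (7) holds.

If $r>\theta^2$, generate $Y$ from $Z$ by a binary symmetric channel of correlation $\theta/\sqrt r$. A binary symmetric channel of correlation $\xi$ contracts mutual information by the factor $\xi^2$, for every input law [17]. The channel from $X_k$ to $Z$ is binary symmetric with correlation $\sqrt r$. By (F3), $\eta\le(\theta^2/r)\,r=\theta^2$.

It thus suffices that $H(Y)-\theta^2H(Z)$ be concave in the law of $X$. This function depends only on $s=\mathbb E[X_1+X_2]/(1+r)$, where $|s|\le2/(1+r)$. Its second derivative is

$$-\frac{\theta^2}{1-\theta^2s^2}+\frac{\theta^2r}{1-rs^2},$$

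which is nonpositive when $rs^2(1-\theta^2)\le1-r$. At the extreme value $s=2/(1+r)$, this inequality is (8). ∎

### E. Proof of Theorem 3

We use the notation of (9). Constants depend only on $P$. The threshold $\mu_0>0$ will be decreased finitely many times. Since $P$ is positive, $F$ and all the $g_j$ are smooth on $\Pi$.

Subtract from each $g_j$ the function that is affine in each $\pi_k$ and agrees with $g_j$ at the vertices of $\Pi$. Its integral does not depend on $\nu$. We keep the names $g_j$ and $g$ for the results. If $\nu^\circ$ corresponds to $U=X$, then

$$\mathcal L_\mu(\nu)-\mathcal L_\mu(\nu^\circ)=\int g\,d\nu+\sum_k\mu_k\int H\,d\nu_k,\tag{14}$$

and now

$$g_0(\pi)=-\sum_xP(x)\prod_k\frac{\pi_k(x_k)}{P(x_k)}\,D\big(P_{Y|X=x}\|F(\pi)\big).$$

By distinctness and Pinsker's inequality, all but at most one of these divergences exceed $c$. Hence $g_0\le-c\,(1-\max_x\prod_k\pi_k(x_k))$.

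Put $\rho(\pi_k)=1-\max_{x_k}\pi_k(x_k)$, so that the nearest vertex is within distance $2\rho(\pi_k)$. The other $g_j$ are Lipschitz and vanish at the vertices. Therefore, for $\mu_1\le\mu_0$,

$$g(\pi)\le-c\sum_k\rho(\pi_k).\tag{15}$$

**Lemma 3.** For each $\mu\in(0,\mu_0]^K$, there are points $\pi^*_{k,x}\in\Pi_k$, indexed by $x\in\mathcal X_k$, with $\pi^*_{k,x}(x)\ge1-\mu_k^2$ and the following property. If $e_k(\pi_k)=\min_x\|\pi_k-\pi^*_{k,x}\|$, then every $\nu$ satisfies

$$\mathcal L^*_\mu-\mathcal L_\mu(\nu)\ge c\sum_k\int e_k^2\,d\nu_k.$$

*Proof. Step 1: varying one encoder.* Let $\nu^*$ be a maximizer. By (14) and (15), $\int\rho\,d\nu_l^*\le C\mu_1$ for every $l$. Moving $\pi_l$ to the vertex $x$ with probability $\pi_l(x)$ turns $\nu_l^*$ into $\nu_l^\circ$, with mean displacement at most $C\mu_1$. So $\int g\,d\nu^*_{-k}$ and $\int g\,d\nu^\circ_{-k}$ differ by at most $C\mu_1$ in $C^1(\Pi_k)$.

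Let $f_k$ be $\int g\,d\nu^*_{-k}$ minus its affine interpolant at the vertices of $\Pi_k$. By (15) and the preceding estimate, $-C\rho\le f_k\le-c\rho$ for small $\mu_0$. The Hessian of $f_k$ is bounded by $C$.

The law $\nu_k^*$ maximizes $\int(f_k+\mu_kH)\,d\nu_k$ among laws with mean $P_{X_k}$, which is an interior point of $\Pi_k$. A supporting hyperplane of the concave envelope at this point gives an affine function $\ell_k$ such that

$$\psi_k:=\ell_k-f_k-\mu_kH\ge0,$$

with equality on the support of $\nu_k^*$. Evaluating at the vertices shows that $\ell_k\ge0$.

Call the set $\{\pi_k:\pi_k(x)\ge1-\mu_k^2\}$ the *cap* at $x$. Outside the caps, $\rho>\mu_k^2$, and so

$$\mu_kH\le\mu_k\rho\log(e|\mathcal X_k|/\rho)\le\rho\,\mu_k\log(e|\mathcal X_k|/\mu_k^2).$$

For small $\mu_0$, this gives $\psi_k\ge c\rho$ there. Hence $\nu_k^*$ is supported on the caps. Every cap contains a support point $\pi^*_{k,x}$, since otherwise $P_{X_k}(x)\le\mu_k^2$.

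On the cap at $x$, the Hessian of $-H$ in a direction $v$ of zero sum is

$$\sum_{x'}\frac{v(x')^2}{\pi_k(x')}\ge\frac1{\mu_k^2}\sum_{x'\ne x}v(x')^2\ge\frac{\|v\|^2}{|\mathcal X_k|\mu_k^2}.$$

So $\psi_k$ is strongly convex on the cap, with modulus at least $c/\mu_1$, and its minimum there is $\psi_k(\pi^*_{k,x})=0$. Outside the caps, $e_k\le4\rho$. Altogether,

$$\psi_k\ge c\min\big(e_k^2/\mu_1,\ e_k\big).\tag{16}$$

*Step 2: varying all encoders.* Put $\bar\psi=\sum_k\int\psi_k\,d\nu_k$ and $\bar e=\sum_k\int e_k\,d\nu_k$. From (16), boundedness of $e_k$ and Jensen's inequality,

$$\sum_k\int e_k^2\,d\nu_k\le C\bar\psi,\qquad\bar e^{\,2}\le C(\mu_1\bar\psi+\bar\psi^2).$$

Expand (14) in the differences $\nu_k-\nu_k^*$, which annihilate affine functions. The first-order terms sum to $-\bar\psi$.

The points $\pi^*_{k,x}$ are near the vertices, so they are uniformly affinely independent. Subtracting from a smooth $f$ its affine interpolant at these points shows that $|\int f\,d(\nu_k-\nu_k^*)|\le C\|f\|_{C^1}\bar e$. Apply this bound to $g$ and its first derivatives in one variable, and then again in a second variable. Every higher-order term is thus at most $C\bar e^{\,2}$ in absolute value. Therefore

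$$\mathcal L^*_\mu-\mathcal L_\mu(\nu)\ge\bar\psi-C(\mu_1\bar\psi+\bar\psi^2).$$

For small $\mu_0$, this is at least $\bar\psi/2$ whenever $\bar\psi$ is below a fixed constant $c_0$.

For $\bar\psi\ge c_0$, note that

$$\int\psi_k\,d\nu_k=\int(f_k+\mu_kH)\,d(\nu_k^*-\nu_k)\le C\mu_1+C\int\rho\,d\nu_k.$$

With (14), (15) and $\mathcal L^*_\mu\ge\mathcal L_\mu(\nu^\circ)$, this gives $\mathcal L^*_\mu-\mathcal L_\mu(\nu)\ge c\bar\psi-C\mu_1$. The last expression is at least $c\bar\psi/2$ for small $\mu_0$. ∎

**The converse for small weights.** Let $\mathsf A$ be a product of $K$ positive channels on the alphabets $\mathcal X_k$. Choose it so close to the identity that each $P_{X|Y=y}\mathsf A^{-1}$ is positive. Given $Y=y$, draw $X'$ from this pmf and $X$ from $\mathsf A(\cdot|X')$. Then $Z=(Y,X')$ is a separator, and $P_{X,Z}$ is positive.

Fix a code and $\mu\in(0,\mu_0]^K$. Put $\pi_k=P_{X_k|J_k,T}$, $V=(i,S,J,Z^S)$ and $q=P_{Y|V}$. Then

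$$\Gamma_Z=I(Z;T|V),\qquad\Gamma_Y\ge I(Y;T|V)\ge\tfrac12\mathbb E\|F(\pi)-q\|^2.$$

For $x=(x_1,\dots,x_K)$, write $\pi_x^*=(\pi^*_{k,x_k})_k$. The points $F(\pi_x^*)$ are close to the distinct pmfs $P_{Y|X=x}$, so they are pairwise at least $c$ apart. Let $\pi^*_{\bar x}$ be a nearest such tuple to $\pi$. Let $\hat x$, a function of $V$, minimize $\|F(\pi_x^*)-q\|$. If $\hat x\ne\bar x$, then

$$c\le2\|F(\pi^*_{\bar x})-q\|\le C\|\pi-\pi^*_{\bar x}\|+2\|F(\pi)-q\|.$$

Since $\Pi$ is bounded, in either case

$$\|\pi-\pi^*_{\hat x}\|^2\le C\Big(\sum_ke_k(\pi_k)^2+\|F(\pi)-q\|^2\Big).$$

The posterior $P_{Z|J,T}$ is a smooth, positive function $G(\pi)$ on $\Pi$. By (F1), and by Lemma 3 applied for each value of $T$,

$$\Gamma_Z\le\mathbb E\,D\big(G(\pi)\|G(\pi^*_{\hat x})\big)\le C\big(\mathcal L^*_\mu-\mathcal L_\mu(U|T)+\Gamma_Y\big).$$

If $C\mu_0\le1$, Lemma 1 yields (5). By continuity, (5) holds for all $(\Delta,R)\in\mathcal{RI}$ and all $\mu\in[0,\mu_0]^K$.

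**From small weights to high relevance.** Fix $\mu$ with largest entry $\mu_0$, and put $\omega(s)=\mathcal L^*_{s\mu}-\mathcal L_{s\mu}(\nu^\circ)$. This function is convex and nonnegative, with $\omega(0)=0$. By (14) and (15),

$$\frac{\omega(s)}s\le\sum_k\max_{\Pi_k}\Big(\mu_kH-\frac cs\rho\Big)\longrightarrow0\quad\text{as }s\to0.$$

On the other hand, $\omega(1)>0$. To see this, start from $U=X$ and replace $U_1$ by an independent copy of $X_1$ with a small probability $\epsilon$. In (14), the first term is $O(\epsilon)$ and the second is at least $c\epsilon\log(1/\epsilon)$.

Thus $\omega$ is not linear on $[0,1]$, and

$$\kappa(\mu):=\mathcal L^*_\mu+\mathcal L^*_0-2\mathcal L^*_{\mu/2}=\omega(1)-2\omega(1/2)>0.$$

Let $2\delta$ be the minimum of the continuous function $\kappa$ over the compact set of such $\mu$.

Take $(\Delta,R)\in\mathcal{RI}$ with $\Delta\ge I(X;Y)-\delta$. The convex function $\Phi(\mu)=\mathcal L^*_\mu-\Delta+\mu\cdot R$ is nonnegative on $[0,\mu_0]^K$, and $\Phi(0)\le\delta$. For $\mu$ with largest entry $\mu_0$,

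$$\Phi(\mu)=\kappa(\mu)+2\Phi(\mu/2)-\Phi(0)\ge\delta\ge\Phi(0).$$

By convexity, $\Phi(s\mu)\ge\Phi(\mu)\ge0$ for all $s\ge1$. So (5) holds for all weights, and $(\Delta,R)\in\mathcal{RI}_{\rm BT}$. ∎

### F. Proof of Proposition 2

Put $V=X_1\oplus X_2$. For any pair of binary views, linear codes of rates $R_1=R_2>H(V)$ recover $V^n$ with vanishing error probability [9]. By Fano's inequality, $(I(V;Y),H(V),H(V))\in\mathcal{RI}$.

For the given source, $I(V;Y)=I(X;Y)$ and $2H(V)<H(X)$. Suppose that test channels with constant $T$ satisfy $I(Y;U)=I(Y;X)$. Then $P_{Y|X=x}$, and hence $x_1\oplus x_2$, is constant on the support of each $P_{X|U=u}$. This support is a product set, so it is a single point. Thus $I(X;U)=H(X)$.

Take $\mu=(s,s)$ and a maximizer $U^{(s)}$ with binary components. As $s\to0$, we have $I(Y;U^{(s)})\to I(Y;X)$. By compactness, $I(X;U^{(s)})\to H(X)$. For some small $s>0$, therefore,

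$$\mathcal L^*_{(s,s)}=I(Y;U^{(s)})-sI(X;U^{(s)})<I(V;Y)-2sH(V).$$

So the achievable tuple above violates (5). Both $\mathcal L^*_{(s,s)}$ and the right side are continuous in $P$, so the violation persists for nearby sources. ∎

## References

[1] N. Tishby, F. C. Pereira, and W. Bialek, "The information bottleneck method," in *Proc. Allerton Conf.*, 1999.

[2] I. Estella Aguerri and A. Zaidi, "Distributed variational representation learning," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 43, 2021; arXiv:1807.04193.

[3] T. A. Courtade and T. Weissman, "Multiterminal source coding under logarithmic loss," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[4] T. Berger, "Multiterminal source coding," in *The Information Theory Approach to Communications*, Springer, 1978; S.-Y. Tung, *Multiterminal Source Coding*, Ph.D. thesis, Cornell Univ., 1978.

[5] Y. Uğur, I. Estella Aguerri, and A. Zaidi, "Vector Gaussian CEO problem under logarithmic loss and applications," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

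[6] I. Estella Aguerri, A. Zaidi, G. Caire, and S. Shamai, "On the capacity of cloud radio access networks with oblivious relaying," *IEEE Trans. Inf. Theory*, vol. 65, 2019.

[7] A. Zaidi, I. Estella Aguerri, and S. Shamai, "On the information bottleneck problems: Models, connections, applications and information theoretic views," *Entropy*, vol. 22, art. 151, 2020.

[8] G. Pichler, P. Piantanida, and G. Matz, "Distributed information-theoretic clustering," *Inf. Inference*, vol. 11, 2022.

[9] J. Körner and K. Marton, "How to encode the modulo-two sum of binary sources," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

[10] M. Gastpar, "The Wyner–Ziv problem with multiple sources," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[11] J. Chen, H. Sun, and Y. Xu, "Rate region of two-terminal source coding at low distortions," arXiv:2612.09050, 2026.

[12] J. Chen, H. Sun, and Y. Xu, "Sum-rate of two-terminal source coding with doubly symmetric binary sources and equal Hamming distortion," arXiv:2612.36420, 2026.

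[13] A. B. Wagner and V. Anantharam, "An improved outer bound for multiterminal source coding," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[14] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*, North-Holland, 1977; I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[15] A. Gohari and C. Nair, "Outer bounds for multiuser settings: The auxiliary receiver approach," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[16] B. Efron and C. Stein, "The jackknife estimate of variance," *Ann. Statist.*, vol. 9, 1981.

[17] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.
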